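# A Sharp Analysis of Posterior Mismatch in Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling is designed to imitate Thompson sampling. We ask how long the imitation holds up for an observer who sees actions and rewards but not the models. Consider a linear-Gaussian bandit with a smooth, strongly convex action set in a fixed dimension $d\ge 3$. With $M$ models, we show that the expected squared Hellinger distance between the distribution of the action at time $t$ and the posterior of the optimal action is

$$\min\Big\{1,\ \frac1M+\frac{t}{M^{(d+1)/(d-1)}}\Big\}$$

up to logarithmic factors. Posterior matching therefore lasts for about $M^{(d+1)/(d-1)}$ timesteps, and no other rule for selecting models makes it last longer. The whole trajectory is indistinguishable from that of Thompson sampling for about the square root of this duration, and no longer. Both durations exceed what is possible with frozen models, because the training perturbations gradually erase what the actions reveal.

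## 1 Introduction

Thompson sampling (TS) is defined by posterior matching: given the history, its next action is distributed as the optimal action. Ensemble sampling (ES) replaces fresh posterior draws by $M$ models that are updated incrementally and used repeatedly (Lu and Van Roy, 2017). Each use reveals something about a model, so the history becomes informative about future actions and posterior matching fails.

Qin, Wen, Lu and Van Roy (2022) quantified this failure. They compared the distribution of the next action, given only past actions and rewards, with the posterior of the optimal action. With $K$ actions, they bounded this *posterior mismatch* at time $t$ by $K\log(6(t+1)M)/M$. Later analyses control regret directly. They leave open whether ES behaves like TS at all when actions are plentiful.

There is a reason to expect that it does not. When the action set is a sphere, a single action reveals the exact direction of the model that chose it. If the models were frozen, an observer would see a repeated action after about $\sqrt M$ timesteps and would know most of the ensemble after about $M$.

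We show that ES does polynomially better, and we determine by how much. Put $\gamma=(d+1)/(d-1)$. Up to logarithmic factors, the mismatch is $\min\{1,1/M+t/M^\gamma\}$ (Theorem 1), and the trajectories of ES and TS become distinguishable at time $M^{\gamma/2}$ (Theorem 2). No rule for selecting models preserves posterior matching beyond time $M^\gamma$ (Theorem 3).

The exponent has a simple explanation. A model last used $g$ timesteps ago has since moved by about $\sqrt{g/t}$ posterior standard deviations. The observer can therefore confine its next action to a region of posterior mass about $(g/t)^{(d-1)/2}$. The model places mass $1/M$ on that region, so it stands out only while $g$ is below $tM^{-2/(d-1)}$. The models that stand out have total weight $t/M^\gamma$.

Turning this into a proof requires handling the fact that the models choose the data that move them. For this we prove a general mismatch bound (Theorem 4), valid for every compact action set, which assumes only that recent actions carry their share of the information collected so far.

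Section 2 discusses earlier work, Section 3 describes the setting, and Section 4 states the results. Section 5 collects notation. Section 6 proves the general bound, Section 7 derives the main theorems, and Section 8 concludes.

## 2 Related work

Lu and Van Roy (2017) introduced ES and sought to compare its regret with that of TS. Qin et al. (2022) observed that this comparison treats the histories of the two algorithms as if they had the same law. They instead bounded regret in terms of posterior mismatch. Their mismatch bound is the closest earlier result, and Theorem 2 determines when the two histories do have nearly the same law.

Janz, Litvak and Szepesvári (2024), Lee and Oh (2024), Janz, Akhavan and Szepesvári (2026), and Hwang and Oh (2026) obtain $\sqrt T$ regret with small ensembles. These analyses use inflated perturbations and optimism, and they do not bound the mismatch. Phan et al. (2019) study the regret caused by a prescribed inference error. We know of no earlier mismatch bound for ES that is independent of $K$, other than the birthday bound, and of no earlier lower bound.

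With frozen models, our question becomes the classical comparison of sampling with and without replacement (Stam, 1978; Diaconis and Freedman, 1980). In that problem a finite alphabet allows one to beat the birthday bound, while a continuous alphabet does not. Blanc (2023) bounds the information leaked by adaptive queries to random subsamples, also through the size of the output alphabet. Here the alphabet is continuous, and the motion of the models limits the leak.

Several ingredients have precedents. Fixing the final design and taking a union bound follows Lu and Van Roy (2017). Lemma 8 is a fixed-covariance, multivariate counterpart of the Brownian embedding of Janz et al. (2026). The growth of the design on curved action sets is studied by Banerjee et al. (2023) and Abeille, Janz and Pike-Burke (2025). We adopt the latter's assumption and their idea of varying a sample along one direction. The envelope integral in Lemma 5 is of the kind introduced by Shtarkov (1987), and Lemma 1 is a form of Hellinger subadditivity (Jayram, 2009).

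## 3 Preliminaries

### 3.1 Linear bandit

An instance consists of a compact action set $\mathcal A\subset\mathbb R^d$, a prior $\theta\sim N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and a noise variance $\sigma^2>0$. Throughout, $d\ge3$. Action $A_t$ yields the reward $R_{t+1}=A_t^\top\theta+W_{t+1}$, with independent $N(0,\sigma^2)$ noise. The history is $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$.

Let $J(x)=\max_{a\in\mathcal A}a^\top x$. Fix a measurable maximizer $a(x)$ that depends only on the direction of $x$, and let $A_*=a(\theta)$. We write $|x|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$.

**Assumption 1.** $J(x)>0$ for $x\ne0$. The gradient $G=\nabla(J^2/2)$ exists, is Lipschitz, and satisfies $(G(x)-G(y))^\top(x-y)\ge\alpha|x-y|^2$ for some $\alpha>0$.

This covers the unit sphere and every convex body that has a $C^2$ boundary of positive curvature and contains the origin in its interior. Under Assumption 1, $J(x)$ is comparable to $|x|$, and for $x\neq0$ the unique maximizer is $a(x)=G(x)/J(x)=G(x/J(x))$. Since $G$ is injective, **$a(x)$ determines the direction of $x$**. Since $G$ and $J$ are Lipschitz,

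$$|a(x)-a(y)|\le C\min\{1,\ |x-y|/|y|\}.\tag{1}$$

We take $\Sigma_0=I$ and $\sigma=1$. This is achieved by the substitutions $\theta\mapsto\Sigma_0^{-1/2}\theta$, $a\mapsto\Sigma_0^{1/2}a/\sigma$ and $R\mapsto R/\sigma$, which preserve Assumption 1, both algorithms, and all distances between distributions. The posterior given $H_t$ is then $N(\mu_t,V_t^{-1})$, where

$$V_t=I+\sum_{s<t}A_sA_s^\top,\qquad b_t=\mu_0+\sum_{s<t}R_{s+1}A_s,\qquad \mu_t=V_t^{-1}b_t.$$

### 3.2 Ensemble sampling

We study the algorithm analyzed by Qin et al. (2022), without modification. It draws $\tilde\theta_{0,1},\dots,\tilde\theta_{0,M}$ independently from the prior. At timestep $t$ it does the following.

1. Draw $m_t$ uniformly from $\{1,\dots,M\}$.
2. Play $A_t=a(\tilde\theta_{t,m_t})$ and observe $R_{t+1}$.
3. For each $m$, draw $\tilde W_{t+1,m}\sim N(0,1)$ and set
$$\tilde\theta_{t+1,m}=V_{t+1}^{-1}\big(V_t\tilde\theta_{t,m}+(R_{t+1}+\tilde W_{t+1,m})A_t\big).$$

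Equivalently,

$$\tilde\theta_{t,m}=V_t^{-1}(b_t+S_{t,m}),\qquad S_{t,m}=S_{0,m}+\sum_{s<t}\tilde W_{s+1,m}A_s,\qquad S_{0,m}\sim N(0,I).\tag{2}$$

Under Assumption 1, all models and actions are nonzero almost surely, by induction on $t$.

A *selection rule* replaces step 1 by any choice of $m_t$ based on the history, the current and past models, the past indices, and independent randomness. Round robin and optimistic selection are examples. The posterior formula holds under every selection rule. Unless stated otherwise, selection is uniform.

## 4 Mismatch bounds for ensemble sampling

Let $\overline p_t=\mathbb P(A_t\in\cdot\mid H_t)$ and $p_t=\mathbb P(A_*\in\cdot\mid H_t)$. The posterior mismatch is

$$\mathrm{Mis}(t)=\mathbb E\big[\mathbf d_{\rm H}^2(\overline p_t\|p_t)\big],\qquad \mathbf d_{\rm H}^2(P\|Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .$$

It is zero under TS and never exceeds $2$. Put

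$$k=d-1,\qquad \gamma=\frac{d+1}{d-1}=1+\frac2k.$$

The results of this section hold under Assumption 1. Each constant $C$ depends only on the instance, including its dimension.

**Theorem 1.** *There is $C$ such that, for all $t,M\ge1$ and with $\ell=\log(3tM)$,*

$$\frac1{C\ell^C}\min\Big\{1,\frac1M+\frac t{M^\gamma}\Big\}\ \le\ \mathrm{Mis}(t)\ \le\ C\ell^C\min\Big\{1,\frac1M+\frac t{M^\gamma}\Big\}.$$

Let $P_T^{\rm ES}$ and $P_T^{\rm TS}$ be the laws of $H_T$ under the two algorithms, and let $\mathbf d_{\rm TV}\in[0,1]$ denote total variation distance.

**Theorem 2.** *There is $C$ such that, as $M\to\infty$,*

$$\mathbf d_{\rm TV}(P_T^{\rm ES},P_T^{\rm TS})\longrightarrow\begin{cases}0&\text{if }T\le M^{\gamma/2}/\log^CM,\\ 1&\text{if }T\ge M^{\gamma/2}\log^CM.\end{cases}$$

The law of $\theta$ given the history is the same under both algorithms. In the first regime, therefore, the two laws of any function of $(\theta,H_T)$, such as realized regret, are also close in total variation.

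**Theorem 3.** *There is $C$ such that, if $T\to\infty$ and $M^\gamma\le T/\log^CT$, then under any selection rules*

$$\frac1T\sum_{t<T}\mathrm{Mis}(t)\longrightarrow2.$$

Thus uniform selection attains the best possible exponent for the duration of posterior matching.

**Comparison with the birthday bound.** A model that has never been used is an exact posterior sample. This gives $\mathrm{Mis}(t)\le2t/M$ and $\mathbf d_{\rm TV}(P_T^{\rm ES},P_T^{\rm TS})\le T^2/(2M)$, hence durations $M$ and $\sqrt M$. Theorems 1 and 2 raise both to the power $\gamma$. In dimension three they become $M^2$ and $M$. Each model can then be used almost $M$ times, revealing its exact direction every time, before the next action stops resembling a posterior draw.

**Comparison with the bound of Qin et al. (2022).** Their bound is vacuous when $K\ge M$. Theorem 1 describes what happens as $K$ grows, in their own setting of finitely many actions.

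**Corollary 1.** *There is $C$ such that, for each $t$ and $M$, both bounds of Theorem 1 hold when $\mathcal A$ is replaced by any sufficiently dense finite subset.*

The proof is in Appendix B. Qin et al. conjecture that $K$ can be replaced by a function of $d$ in their regret bound. Taking $t=M^3$ shows that no such replacement is possible in their mismatch bound, even for subsets of the sphere. This does not refute the statement about regret.

**Comparison with the ensemble size needed for low regret.** Lemma 6 below also shows that $O(\log T)$ models give Bayesian regret $\tilde O(\sqrt T)$ on these instances. Three notions of approximating TS therefore have very different costs.

| Requirement at horizon $T$ | Ensemble size |
|---|---|
| Bayesian regret $\tilde O(\sqrt T)$ | $O(\log T)$ |
| Vanishing posterior mismatch | $\tilde\Theta(T^{(d-1)/(d+1)})$ |
| Indistinguishable trajectories | $\tilde\Theta(T^{2(d-1)/(d+1)})$ |

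## 5 Information measures and conventions

We use the following standard properties. The distance $\mathbf d_{\rm H}$ is a metric. Its square is jointly convex, does not increase when the same map is applied to both distributions, and is at most $\min\{2\mathbf d_{\rm TV},\mathbf d_{\rm KL}\}$.

The quantity $\mathrm{Mis}(t)$ is the squared Hellinger distance between the laws of $(H_t,A_t)$ and $(H_t,A_*)$. Let $B$ be a set of actions determined by $H_t$, and put $x=\mathbb P(A_t\in B)$ and $y=\mathbb P(A_*\in B)$. Applying the indicator of $B$ gives

$$\mathrm{Mis}(t)\ge(\sqrt x-\sqrt y)^2,\qquad \mathrm{Mis}(t)\ge2-2\sqrt{1-x}-2\sqrt y.\tag{3}$$

**Lemma 1.** $\ \mathbf d_{\rm TV}^2(P_T^{\rm ES},P_T^{\rm TS})\le8\sum_{t<T}\mathrm{Mis}(t)$.

Given a horizon $T$, put $n=3TM$ and $\ell=\log n$. For statements about a single timestep $t$, take $T=t$. The positive constants $c,C$ depend only on the instance and may change between occurrences. We write $X\lesssim Y$ for $X\le C\ell^CY$. An event is *likely* if its probability is at least $1-C/n$. Note that $I\preceq V_t\preceq CTI$ for $t\le T$.

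**Lemma 2.** *There is $\beta=C\sqrt\ell\ge1$ with $\mathbb P(\chi_d^2>\beta^2)\le n^{-2}$ such that, under any selection rule, it is likely that for all $t\le T$ and all $m$,*

$$|\theta|\le\beta,\qquad\|\theta-\mu_t\|_{V_t}\le\beta,\qquad\|\tilde\theta_{t,m}-\mu_t\|_{V_t}\le\beta.\tag{4}$$

Both lemmas are proved in Appendix B.

## 6 A general mismatch bound

This section does not use Assumption 1. For $L\ge1$, define the *excitation event*

$$\mathcal X_t(L)=\Big\{V_t-V_s\succeq\frac{t-s}{Lt}V_t\ \text{ for all }0\le s\le t-L\Big\}.$$

It says that each sufficiently long final stretch of the history holds its proportional share of the information, up to a factor $L$, in every direction.

**Theorem 4.** *For any compact action set and all $t,M,L\ge1$,*

$$\mathrm{Mis}(t)\le C\ell\,(L\ell)^{k/2}\Big(\frac1M+\frac t{M^\gamma}\Big)+2\,\mathbb P\big(\mathcal X_t(L)^c\big),$$

*where $C$ depends only on $d$, $\mu_0$ and an upper bound on the norms of the actions.*

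### 6.1 Proof of Theorem 4

We first give the observer more information. Let $\mathcal G_s$ be generated by $H_s$ and $(m_r,S_{r,m_r})_{r<s}$. If model $m$ was last selected at time $r<s$, put $(x_{s,m},U_{s,m})=(S_{r,m},V_r)$. If it has never been selected, put $(x_{s,m},U_{s,m})=(0,0)$.

**Lemma 3.** *Given $\mathcal G_s$, the vectors $\theta,S_{s,1},\dots,S_{s,M}$ are independent, and $S_{s,m}\sim N(x_{s,m},V_s-U_{s,m})$.*

*Proof.* The claim holds at $s=0$. Assume it at $s$. The index $m_s$ is independent of all these variables. Revealing $m_s$ and $S_{s,m_s}$ determines $A_s$ and leaves the joint law of the other vectors unchanged. The reward depends only on $A_s$, $\theta$ and independent noise, so revealing it changes only the law of $\theta$. Finally, (2) adds to each $S_{s,m}$ an independent centered Gaussian vector with covariance $A_sA_s^\top=V_{s+1}-V_s$. ∎

The observer's forecast is thus a mixture with $M$ components, one of which is refined at each timestep. The next lemma bounds the effect of such refinements.

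**Lemma 4.** *Let $f_0,\dots,f_j$, with $j\le t$, be probability densities adapted to $(\mathcal G_s)$, with $f_0$ deterministic. For each $s<j$, suppose that $f_{s+1}=f_s$ on some event in $\mathcal G_s$, and that off this event*

$$f_{s+1}=f_s+\frac{\psi_s'-\psi_s}M,\qquad\mathbb E[\psi_s'\mid\mathcal G_s,m_s]=\psi_s,\qquad\mathbb E[\psi_s\mid\mathcal G_s]=f_s,\qquad\psi_s'\le\Psi_s.$$

*Here $\psi_s,\psi_s'$ are probability densities, and $\Psi_s$ is a deterministic function with integral $\kappa_s$. Then, with probability at least $1-\delta$,*

$$\mathbf d_{\rm H}^2(f_j\|f_0)\le\frac{24}{M^2}\sum_{s<j}\kappa_s+\Big(\frac{12}M+\frac{36t}{M^2}\Big)\log\frac1\delta.$$

*Proof.* Since $\mathbb Ef_s=f_0$, we may restrict integrals to $\{f_0>0\}$. We track the triangular discrimination

$$\Phi_s=\int\frac{(f_s-f_0)^2}{f_s+f_0}\ \ge\ \mathbf d_{\rm H}^2(f_s\|f_0).$$

Fix $s$, and put $w=f_s+f_0$ and $\Delta=f_{s+1}-f_s$. The integrand equals $w-4f_0+4f_0^2/w$. Hence $\Phi_{s+1}-\Phi_s=X+Y$, where

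$$X=\int D\Delta,\qquad D=1-\frac{4f_0^2}{w^2},\qquad Y=4\int\frac{f_0^2\Delta^2}{w^2(w+\Delta)}.$$

The derivative $D$ lies in $[-3,1]$ whenever $w\ge f_0$, and $\int|\Delta|\le2/M$. So $|X|\le6/M$, $|X+Y|\le6/M$ and $0\le Y\le12/M$.

Condition on $\mathcal G_s$. Then $\mathbb EX=0$. Since $|D|\le3|f_s-f_0|/w$,

$$\mathbb EX^2\le\frac1{M^2}\mathbb E\Big(\int D\psi_s'\Big)^2\le\frac1{M^2}\int D^2f_s\le\frac{9\Phi_s}{M^2}.$$

Both $w$ and $w+\Delta$ are at least $f_0$, so $Y\le4\int\Delta^2/w$. Pointwise, $\mathbb E\Delta^2\le\mathbb E(\psi_s')^2/M^2\le\Psi_sf_s/M^2$. Therefore $\mathbb EY\le4\kappa_s/M^2$.

For $0<z\le M/12$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives

$$\mathbb E[e^{z(X+Y)}\mid\mathcal G_s]\le1+3z\,\mathbb EY+2z^2\,\mathbb EX^2\le\exp\Big(\frac{12z\kappa_s+18z^2\Phi_s}{M^2}\Big).$$

Define $z_s$ by $1/z_s=12/M+18(t+s)/M^2$. Then $z_{s+1}+18z_{s+1}^2/M^2\le z_s$ and $z_0\le2z_j$. Iterating the last display yields

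$$\mathbb Ee^{z_j\Phi_j}\le\exp\Big(\frac{24z_j}{M^2}\sum_{s<j}\kappa_s\Big),$$

and Markov's inequality finishes the proof. ∎

On an alphabet of size $K$ one could take $\kappa_s=K$. The next lemma supplies a substitute for $K$: the number of directions that can be told apart through Gaussian noise.

Let $\pi(y)=y/|y|$, with $\pi(0)=0$. Given $b$ and $V\succ0$, let $\phi(y)=\pi(y)$ if $\|y-b\|_{V^{-1}}\le\beta$, and let $\phi(y)$ be an extra point $\dagger$ otherwise. We write $\pi F$ and $\phi F$ for the images of a distribution $F$. Densities are taken with respect to surface measure on the unit sphere plus a unit mass at $\dagger$.

**Lemma 5.** *For $0<h\le1$, there is a function $\Psi$ with $\int\Psi\le C(\beta/h)^k$ that dominates the density of $\phi N(x,\Gamma)$ for every $x$ and every $\Gamma\succeq h^2V$.*

*Proof.* An invertible linear map induces a diffeomorphism of directions, which preserves the claim. So assume $V=I$. Since $N(x,\Gamma)$ is a mixture of Gaussians with covariance $h^2I$, assume also $\Gamma=h^2I$. The density at a unit vector $\omega$ is

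$$\int_0^\infty\mathbf 1\{|r\omega-b|\le\beta\}\,\frac{e^{-|r\omega-x|^2/(2h^2)}}{(2\pi h^2)^{d/2}}\,r^k\,dr\le\frac{(|b|+\beta)^k}{h^k}.$$

It vanishes unless the ray through $\omega$ meets the ball of radius $\beta$ about $b$. These directions have area at most $C$ if $|b|\le2\beta$, and at most $C(\beta/|b|)^k$ otherwise. Let $\Psi$ equal the displayed bound on these directions, zero on the others, and $1$ at $\dagger$. ∎

We now prove the theorem in three steps.

**Step 1: discard recently used models.** Whenever the covariances are positive semidefinite, define

$$F_s^{b,V}=\frac1M\sum_{m=1}^MN(b+x_{s,m},\,V-U_{s,m}),\qquad\text{so that}\qquad F_0^{b,V}=N(b,V).$$

By Lemma 3, $V_t\tilde\theta_{t,m_t}$ has law $F_t^{b_t,V_t}$ given $\mathcal G_t$. Also, $V_t\theta$ has law $F_0^{b_t,V_t}$ given $H_t$. The map $\omega\mapsto a(V_t^{-1}\omega)$ sends the directions of these two vectors to $A_t$ and $A_*$. By convexity and data processing,

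$$\mathrm{Mis}(t)\le\mathbb E\,\mathbf d_{\rm H}^2\big(\pi F_t^{b_t,V_t}\,\big\|\,\pi F_0^{b_t,V_t}\big).\tag{5}$$

Let $g=\lceil L+tM^{-2/k}\rceil$ and $j=\max\{t-g,0\}$. The mixtures at times $j$ and $t$ differ in at most $g$ components, so

$$\mathbf d_{\rm H}^2\big(F_t^{b_t,V_t}\|F_j^{b_t,V_t}\big)\le\frac{2g}M\le\frac{4L}M+\frac{2t}{M^\gamma}.\tag{6}$$

If $j=0$, we are done. Assume $j\ge1$.

**Step 2: fix the final posterior.** Fix a deterministic pair $(b,V)$ with $V\succeq I$, and put $h_s^2=(t-s)/(Lt)$. Let $\tau$ be the first $s$ at which $V-V_s\succeq h_s^2V$ fails, capped at $j$. Then $\{\tau>s\}\in\mathcal G_s$, and on this event

$$F_{s+1}^{b,V}-F_s^{b,V}=\frac1M\Big[N(b+S_{s,m_s},V-V_s)-N(b+x_{s,m_s},V-U_{s,m_s})\Big].$$

By Lemma 3, the conditional mean of the first Gaussian distribution given $(\mathcal G_s,m_s)$ is the second. Averaging the second over $m_s$ gives $F_s^{b,V}$. Lemma 4 therefore applies to the densities of $\phi F_{s\wedge\tau}^{b,V}$, and Lemma 5 gives $\kappa_s\le C(\beta/h_s)^k$. Since $k\ge2$ and $t/g\le M^{2/k}$,

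$$\sum_{s<j}\Big(\frac t{t-s}\Big)^{k/2}\le\Big(\frac tg\Big)^{k/2-1}\sum_{i=1}^t\frac ti\le M^{1-2/k}\,t\ell.$$

Hence, with probability at least $1-\delta$,

$$\mathbf d_{\rm H}^2\big(\phi F_\tau^{b,V}\|\phi F_0^{b,V}\big)\le C\Big(\ell(L\ell)^{k/2}+\log\frac1\delta\Big)\Big(\frac1M+\frac t{M^\gamma}\Big),\tag{7}$$

where we used $\gamma\le2$.

The mass of $\dagger$ under $\phi F_0^{b,V}$ is at most $1/n$. Its mass under $\phi F_\tau^{b,V}$ is therefore at most $2/n$ plus twice the left side of (7). Moreover, $\mathbf d_{\rm TV}(\phi F,\pi F)\le\phi F(\dagger)$ for every $F$. By the triangle inequality, (7) also holds with $\pi$ in place of $\phi$, for a larger $C$.

**Step 3: pass to the realized posterior.** Since $\mathbb E|b_t|\le Ct$, it is likely that $|b_t|\le n^2$. Put $\epsilon=n^{-2}$. There is a deterministic grid of at most $n^C$ pairs that contains, for each such $(b_t,V_t)$, a pair with

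$$|b-b_t|\le\epsilon,\qquad V_t\preceq V\preceq V_t+\epsilon I.$$

Apply Step 2 to every pair in the grid with $\delta=n^{-C-1}$. It is likely that all the resulting bounds hold.

On $\mathcal X_t(L)$, the pair chosen for $(b_t,V_t)$ has $\tau=j$, because $V_s\preceq(1-h_s^2)V_t\preceq(1-h_s^2)V$ for $s\le j$. Also, $V_t-U_{j,m}\succeq V_t-V_j\succeq I/t$ for every $m$. The formula for the KL divergence between Gaussians, applied to each component, gives

$$\mathbf d_{\rm H}^2\big(F_s^{b_t,V_t}\|F_s^{b,V}\big)\le\tfrac12(dt\epsilon+t\epsilon^2)\le d/n\qquad\text{for }s\in\{0,j\}.$$

Combine this with (6) and Step 2 by the triangle inequality, and substitute into (5). On the remaining events, bound the squared distance by $2$. ∎

## 7 Completion of the proofs of Theorems 1–3

From now on, Assumption 1 is in force. The first lemma says that ES produces the excitation required by Theorem 4. It is proved in Appendix A.

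**Lemma 6.** *There are a constant $C_0$ and a number $1\le L\lesssim1$ such that, if $M\ge C_0\ell$, it is likely that all of the following hold:*

- *(a) $\mathcal X_t(L)$ occurs for all $1\le t\le T$;*
- *(b) $\|A_r\|_{V_s^{-1}}^2\le L/s$ for all $1\le s\le r\le T$;*
- *(c) $V_t\succeq(\sqrt t/L)I$ for all $t\le T$.*

*Under the same condition, $\mathbb E\sum_{t<T}\theta^\top(A_*-A_t)\lesssim\sqrt T$.*

The lower bounds rely on recognizing a recently used model from the history alone.

**Lemma 7.** *Fix an integer $g\ge1$ and $\eta\in(0,1]$. For $g\le t\le T$ there is a set $B_t\subseteq\mathcal A$, determined by $H_t$, with*

$$p_t(B_t)\le Cg(\ell\eta)^{k/2}.$$

*Under any selection rule, it is likely that $A_t\in B_t$ for every such $t$ satisfying*

- *(i) $m_t\in\{m_{t-g},\dots,m_{t-1}\}$;*
- *(ii) $\sum_{r=t-g}^{t-1}\|A_r\|^2_{V_{t-g}^{-1}}\le\eta$;*
- *(iii) $\|\mu_t\|_{V_t}\ge2\beta$.*

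*Proof.* For $s<t$, the update rule gives

$$V_t(\tilde\theta_{t,m}-\tilde\theta_{s,m})=(V_t-V_s)(\theta-\tilde\theta_{s,m})+\xi,\qquad\xi=\sum_{r=s}^{t-1}(W_{r+1}+\tilde W_{r+1,m})A_r.\tag{8}$$

Let $E=V_s^{-1/2}(V_t-V_s)V_s^{-1/2}$. If $t-g\le s<t$ and (ii) holds, then $\operatorname{tr}E\le\eta$. On the event (4), it follows that

$$\|\tilde\theta_{t,m}-\tilde\theta_{s,m}\|_{V_t}\le2\beta\eta+|V_s^{-1/2}\xi|.$$

Each coordinate of $V_s^{-1/2}\xi$ is a sum of conditionally centered Gaussians whose conditional variances total at most $2\operatorname{tr}E$. By the exponential martingale inequality, the probability that it exceeds $x$ in absolute value while $\operatorname{tr}E\le\eta$ is at most $2e^{-x^2/(4\eta)}$. A union bound over $s,t,m$ makes it likely that

$$\|\tilde\theta_{t,m}-\tilde\theta_{s,m}\|_{V_t}\le\rho:=C\sqrt{\ell\eta}\tag{9}$$

whenever (ii) holds and $t-g\le s<t$.

The action $A_s$ determines the line through $0$ and $\tilde\theta_{s,m_s}$. Let $\mathcal L_s$ be the image of this line under $V_t^{1/2}$, and put $z=V_t^{1/2}\mu_t$. If $|z|<2\beta$, let $B_t=\emptyset$. Otherwise let

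$$\Omega=\Big\{\omega:|\omega|=1,\ \min_{t-g\le s<t}\operatorname{dist}(\omega,\mathcal L_s)\le\frac{2\rho}{|z|}\Big\},\qquad B_t=\{a(V_t^{-1/2}\omega):\omega\in\Omega\}.$$

Suppose (i)–(iii), (4) and (9) hold. Then $V_t^{1/2}\tilde\theta_{t,m_t}$ has norm at least $|z|/2$ and lies within $\rho$ of some $\mathcal L_s$. Hence $A_t\in B_t$.

The set $\Omega$ has area at most $Cg(\rho/|z|)^k$. Given $H_t$, the direction of $V_t^{1/2}\theta\sim N(z,I)$ has density at most

$$\int_0^\infty e^{-(r-|z|)^2/2}r^k\,dr\le C|z|^k.$$

Since actions determine directions, $A_*\in B_t$ exactly when this direction lies in $\Omega$. This proves the bound on $p_t(B_t)$. ∎

To verify (iii), we use the following consequence of (4) and Lemma 6(c):

$$\|\mu_t\|_{V_t}\ge|\theta|\,t^{1/4}L^{-1/2}-\beta.\tag{10}$$

### 7.1 Proof of Theorem 1

The upper bound is trivial if $M<C_0\ell$. Otherwise it follows from Theorem 4 and Lemma 6(a).

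For the lower bound, (8) shows that $\tilde\theta_{t,m}-\tilde\theta_{t-1,m}$ is a multiple of $V_t^{-1}A_{t-1}$. If $m_t=m_{t-1}$, the selected model therefore lies in a subspace of dimension at most two that is determined by $H_t$. This subspace has posterior probability zero because $d\ge3$. Applying (3) to the corresponding actions gives

$$\mathrm{Mis}(t)\ge1/M.\tag{11}$$

Let $Q=C_1\ell^{C_1}$, with $C_1$ a sufficiently large constant, and put

$$g=\min\{M,\lfloor tM^{-2/k}/Q\rfloor\}.$$

If $M<C_0\ell$ or $g=0$, then (11) already proves the claim. Otherwise $t\ge Q$ and $g\le t/2$. Apply Lemma 7 with $\eta=2Lg/t\le2L/(QM^{2/k})\le1$.

On a likely event, Lemma 6(b) gives (ii), and (10) gives (iii) whenever $|\theta|\ge1$. Let $c_0=\mathbb P(|\theta|\ge1)$. Condition (i) is independent of $\theta$ and has probability $1-(1-1/M)^g\ge g/(2M)$. For large $C_1$, it follows that

$$\mathbb P(A_t\in B_t)\ge\frac{c_0g}{2M}-\frac C{tM}\ge\frac{c_0g}{4M},\qquad\mathbb P(A_*\in B_t)\le\frac{Cg}M\Big(\frac{2\ell L}Q\Big)^{k/2}\le\frac{c_0g}{16M}.$$

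By (3), $\mathrm{Mis}(t)\ge c_0g/(16M)\gtrsim\min\{1,t/M^\gamma\}$. Together with (11), this proves the theorem. ∎

### 7.2 Proof of Theorem 2

We have $\mathrm{Mis}(0)=0$. Lemma 1 and Theorem 1 give

$$\mathbf d_{\rm TV}^2(P_T^{\rm ES},P_T^{\rm TS})\lesssim\frac TM+\frac{T^2}{M^\gamma}.$$

Since $\gamma\le2$, the first assertion follows.

For the second, total variation is nondecreasing in $T$, so take $T=\lceil M^{\gamma/2}\log^{C_2}M\rceil$. Let $Q=C_1\ell^{C_1}$, where $C_1$ is large and $C_2>C_1$. Put

$$g=\lfloor TM^{-2/k}/Q\rfloor,\qquad\eta=4Lg/T,\qquad\nu=Tg/M.$$

Note that $\gamma/2=1/2+1/k\ge2/k$. For large $M$ we therefore have $1\le g\le\min\{M,T/4\}$, and $\nu\ge T^2/(2QM^\gamma)\to\infty$. The sets of Lemma 7 satisfy $p_t(B_t)\le g/(M\ell)$ when $C_1$ is large enough. Consider the statistic

$$Z=\#\{t\in[T/2,T):A_t\in B_t\}.$$

Under TS, $A_t$ has conditional law $p_t$. Hence $\mathbb EZ\le\nu/\ell$, and $\mathbb P(Z\ge\nu/10)\to0$.

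Under ES, Lemma 6(b) and (10) give (ii) and (iii) for all $t\in[T/2,T)$ with probability tending to one, because $\mathbb P(|\theta|\ge T^{-1/8})\to1$. Thus, with probability tending to one, $Z$ is at least the number $Z'$ of these timesteps that satisfy (i). We have $\mathbb EZ'\ge\nu/5$ for large $M$.

The count $Z'$ is a function of the independent indices $m_0,\dots,m_{T-1}$. Resampling $m_r$ can affect (i) only at time $r$ and at the next occurrences of the old and new values. So it changes $Z'$ by at most $3$. It changes nothing unless one of those values also occurs within $g$ timesteps of $r$, which has probability at most $4g/M$.

The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes, so $\operatorname{Var}Z'\le18\nu$. By Chebyshev's inequality, $\mathbb P(Z\ge\nu/10)\to1$ under ES. ∎

### 7.3 Proof of Theorem 3

Apply Lemma 7 with $g=\lceil M\ell\rceil$ and $\eta=g\ell^2/T$. Since $M\le T^{1/\gamma}$, we have $g=o(T)$ and $\eta\to0$. We first show that three kinds of timesteps are rare along every trajectory.

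First, selections of a given model at which (i) fails are more than $g$ timesteps apart. So (i) fails at most $M(1+T/g)=o(T)$ times.

Second, if (ii) fails at $t$, then $\log\det V_t-\log\det V_{t-g}\ge\log(1+\eta)\ge\eta/2$. These differences sum to at most $g\log\det V_T\le Cg\ell$. So (ii) fails at most $CT/\ell=o(T)$ times.

Third, the same argument with windows of length one shows that $\|A_t\|^2_{V_t^{-1}}>T^{-1/2}$ at most $C\ell\sqrt T=o(T)$ times.

For $t\ge g$, let $B_t'=B_t$ if (iii) holds, and otherwise let

$$B_t'=\{a\in\mathcal A:\|a\|^2_{V_t^{-1}}\le T^{-1/2}\}.$$

The three counts and Lemma 7 give $T^{-1}\sum_{g\le t<T}\mathbb P(A_t\notin B_t')\to0$.

If (iii) fails, (4) holds and $A_*\in B_t'$, then

$$c|\theta|\le A_*^\top\theta\le\|A_*\|_{V_t^{-1}}\|\theta\|_{V_t}\le3\beta T^{-1/4}.$$

This has probability tending to zero. Moreover, $p_t(B_t)\lesssim M^{1+k/2}T^{-k/2}=(M^\gamma/T)^{k/2}$, so $p_t(B_t)\to0$ when the constant in the theorem is large enough. Hence $\mathbb P(A_*\in B_t')\to0$ uniformly in $t$. Averaging the second inequality in (3) and applying Jensen's inequality completes the proof. ∎

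## 8 Concluding remarks

The perturbations in ES were introduced to give each model the right distribution under a fixed sequence of actions. They also make an observer's knowledge of each model decay. On smooth, strongly convex action sets, this extends posterior matching from $M$ to $M^{(d+1)/(d-1)}$ timesteps, and uniform selection makes the best possible use of the effect.

Our results concern fixed dimension, and we have not optimized the logarithmic factors, whose powers grow with $d$. They do not cover $d=2$, where the sum in Step 2 of Section 6.1 is dominated by older models. Theorem 2 is specific to uniform selection, since using $T$ models once each reproduces TS exactly. Theorem 4 applies to any compact action set, so upper bounds for other geometries would follow from the corresponding excitation estimates.

# Appendices

## A Excitation under ensemble sampling

### A.1 The models remain spread out

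Let $\zeta_1,\dots,\zeta_M$ be independent $N(0,I)$ vectors, independent of everything else.

**Lemma 8.** *For fixed $t$ and deterministic $V\succeq I$, there are independent vectors $Y_1,\dots,Y_M\sim N(0,V)$ such that $Y_m=S_{t,m}+(V-V_t)^{1/2}\zeta_m$ on the event $\{V_t\preceq V\}$.*

*Proof.* The indicator $I_s=\mathbf 1\{V_{s+1}\preceq V\}$ is nonincreasing in $s$ and is determined before the perturbations $\tilde W_{s+1,m}$ are drawn. Put

$$S_m'=S_{0,m}+\sum_{s<t}I_s\tilde W_{s+1,m}A_s,\qquad V'=I+\sum_{s<t}I_sA_sA_s^\top\preceq V.$$

For deterministic $u_1,\dots,u_M$, successive conditioning gives

$$\mathbb E\exp\sum_m\Big(iu_m^\top S_m'+\tfrac12u_m^\top V'u_m\Big)=1.$$

Hence the vectors $Y_m=S_m'+(V-V')^{1/2}\zeta_m$ have joint characteristic function $\exp(-\frac12\sum_mu_m^\top Vu_m)$. ∎

For a unit vector $u$, call timestep $r$ *$u$-informative* if

$$|u^\top G(\tilde\theta_{r,m_r})|\ge\frac\alpha{16\|u\|_{V_r}}.$$

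**Lemma 9.** *There are $C_0$ and $L_0=C\ell\ge8$ such that, if $M\ge C_0\ell$, the following is likely. For every unit vector $u$ and every interval of at least $L_0$ timesteps in $[0,T]$, at least a quarter of the timesteps in the interval are $u$-informative.*

*Proof.* Fix $\mu$, $V\succeq I$ and a unit vector $u$, and let $X\sim N(\mu,V^{-1})$. Write $X=X'+\xi u$, where $\xi=u^\top V(X-\mu)/\|u\|_V^2$. Then $\xi\sim N(0,\|u\|_V^{-2})$, independently of $X'$. By Assumption 1, the function $\xi\mapsto u^\top G(X'+\xi u)$ increases at rate at least $\alpha$. Therefore

$$\mathbb P\Big(|u^\top G(X)|\le\frac\alpha{4\|u\|_V}\Big)\le\frac1{2\sqrt{2\pi}}<\frac14.$$

Fix $t$ and put $X_m=\mu+V^{-1}Y_m$, with $Y_m$ from Lemma 8. By Hoeffding's inequality, with probability at least $1-e^{-M/8}$, at least half of the $X_m$ satisfy $|u^\top G(X_m)|>\alpha/(4\|u\|_V)$.

Take a union bound over $t\le T$ and over a grid of triples $(\mu,V,u')$. We choose the grid so that, on (4), every $(\mu_t,V_t,u)$ has a representative with

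$$|\mu-\mu_t|\le\epsilon,\qquad V_t\preceq V\preceq V_t+\epsilon I,\qquad|u'-u|\le\epsilon,$$

where $\epsilon=n^{-C'}$ for a large constant $C'$. A grid of $n^C$ points suffices, so the resulting event is likely when $C_0$ is large.

It is also likely that $\max_m|\zeta_m|\le C\beta$. On these events, $|S_{t,m}|\le C\beta\sqrt T$, and

$$X_m-\tilde\theta_{t,m}=\mu-\mu_t+(V^{-1}-V_t^{-1})S_{t,m}+V^{-1}(V-V_t)^{1/2}\zeta_m$$

has norm at most $C\beta\sqrt{T\epsilon}$. The map $G$ is Lipschitz, $|\tilde\theta_{t,m}|\le3\beta$, and the thresholds are at least $c/\sqrt T$. For large $C'$, rounding therefore costs at most a factor of two. So, for all $t\le T$ and all unit $u$, at least half of the models satisfy

$$|u^\top G(\tilde\theta_{t,m})|\ge\frac\alpha{8\|u\|_{V_t}}.\tag{12}$$

Now fix $u$ in the grid. Count timestep $t$ as a success if the selected model satisfies (12), or if fewer than half of the models do. Given the past, a success has probability at least $1/2$. By the Azuma–Hoeffding inequality, an interval of $i$ timesteps has fewer than $i/4$ successes with probability at most $e^{-i/8}$.

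Take a union bound over grid directions and intervals with $i\ge L_0$. On the event just established, every success satisfies (12). Rounding an arbitrary $u$ to the grid costs at most another factor of two. ∎

### A.2 Proof of Lemma 6

Work on the events of Lemmas 2 and 9. Let $\lambda_t$ be the least eigenvalue of $V_t$. By (4), $|\tilde\theta_{r,m}-\theta|\le2\beta/\sqrt{\lambda_r}$. Recall that $a(x)=G(x)/J(x)$ and $J(x)\le C|x|$. Hence every $u$-informative timestep $r$ satisfies

$$(u^\top A_r)^2\ge\frac{\min\{|\theta|^{-2},\lambda_r\}}{L_1\|u\|_{V_r}^2}\tag{13}$$

for some $1\le L_1\lesssim1$.

**The least eigenvalue.** Put $\Lambda_t=\min\{t,\sqrt t/|\theta|\}$ and $L_2=\max\{3L_0,24L_1\}$. We claim that

$$\lambda_t\ge\Lambda_t/L_2\qquad\text{for all }t\le T.\tag{14}$$

For $t\le L_2$ this follows from $\lambda_t\ge1$. For larger $t$, argue by induction. Let $s=\lceil t/2\rceil$, and let $u$ be a unit eigenvector of $V_t$ for $\lambda_t$. The interval $[s,t)$ contains at least $t/12$ timesteps that are $u$-informative, and $\lambda_s\ge\Lambda_t/(2L_2)$. Summing (13) over them gives

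$$\lambda_t^2\ge\frac t{12L_1}\min\Big\{|\theta|^{-2},\frac{\Lambda_t}{2L_2}\Big\}\ge\frac{\Lambda_t^2}{24L_1L_2}\ge\frac{\Lambda_t^2}{L_2^2}.$$

This proves (14). Since $|\theta|\le\beta$, part (c) follows.

**Upper bounds in each direction.** Let $v_0=1$ and $v_r=\Lambda_r/r=\min\{1,1/(|\theta|\sqrt r)\}$ for $r\ge1$. If $v_r<1$, then $v_r=1/(\Lambda_r|\theta|^2)$. So (1) and (14) give

$$|A_r-A_*|\le L_3\sqrt{v_r}\tag{15}$$

for some $1\le L_3\lesssim1$. For a unit vector $u$, define $q_r(u)=(u^\top A_*)^2+v_r$, which is nonincreasing in $r$. For $t\ge1$ we have $\sum_{r<t}v_r\le1+2tv_t$ and $tv_t\gtrsim1$. Therefore

$$(u^\top A_r)^2\lesssim q_r(u),\qquad\|u\|_{V_t}^2\lesssim t\,q_t(u).\tag{16}$$

**Lower bounds in each direction.** We claim that $(u^\top A_r)^2\gtrsim q_r(u)$ at every $u$-informative timestep $r\ge1$. If $|u^\top A_*|\ge2L_3\sqrt{v_r}$, this follows from (15). Otherwise $q_r(u)\lesssim v_r$, so $\|u\|_{V_r}^2\lesssim rv_r$ by (16). By (14),

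$$\min\{|\theta|^{-2},\lambda_r\}\gtrsim\Lambda_r^2/r=rv_r^2.$$

Now (13) gives $(u^\top A_r)^2\gtrsim v_r\gtrsim q_r(u)$, as claimed.

Summing over informative timesteps, and discarding $r=0$ if necessary, we obtain

$$u^\top(V_t-V_s)u\gtrsim(t-s)\,q_t(u)\qquad\text{whenever }t-s\ge L_0.\tag{17}$$

Together with (16), this proves (a).

Applied to the interval $[0,s)$, (17) gives $\|u\|_{V_s}^2\gtrsim s\,q_s(u)$ for $s\ge L_0$. The same bound holds for $s<L_0$ because $V_s\succeq I$. Hence, for $r\ge s\ge1$,

$$(u^\top A_r)^2\lesssim q_s(u)\lesssim\|u\|_{V_s}^2/s.$$

Since $u$ is arbitrary, (b) follows.

**Regret.** For $r\ge1$, optimality of $A_r$ for the selected model gives

$$\theta^\top(A_*-A_r)\le(\theta-\tilde\theta_{r,m_r})^\top(A_*-A_r)\lesssim\sqrt{v_r/\Lambda_r}=r^{-1/2}.$$

Every timestep has regret at most $C|\theta|$. The exceptional event has probability at most $C/n$, so by the Gaussian tail of $|\theta|$ it contributes at most $C\beta$ to expected regret. Summing over $r$ completes the proof. ∎

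## B Auxiliary lemmas and facts

**Proof of Lemma 1.** The posterior $p_t$ is the same function of the history under both algorithms. So is the law of the reward given the history and the action. Let $r_t$ be the density with respect to $\overline p_t$ of the absolutely continuous part of $p_t$, and put $Y_t=\prod_{s<t}\sqrt{r_s(A_s)}$. Then $dP_T^{\rm TS}\ge Y_T^2\,dP_T^{\rm ES}$. With expectations under ES,

$$\mathbf d_{\rm TV}(P_T^{\rm ES},P_T^{\rm TS})\le\mathbb E(1-Y_T^2)_+\le2\,\mathbb E(1-Y_T)_+.$$

The process $Y_t^2$ is a supermartingale, and $\mathbb E[Y_{t+1}\mid H_t]=Y_t\big(1-\mathbf d_{\rm H}^2(\overline p_t\|p_t)/2\big)$. Let $\tau$ be the first time at which $Y_t\ge2$, capped at $T$. Then $1-\mathbb EY_\tau\le\sum_{t<T}\mathrm{Mis}(t)$ and $\mathbb EY_\tau^2\le1$, so

$$\mathbb E(Y_\tau-1)^2\le2\sum_{t<T}\mathrm{Mis}(t).$$

Finally, $(1-Y_T)_+\le|Y_\tau-1|$ whether or not $\tau<T$. The Cauchy–Schwarz inequality gives the result. ∎

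**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $(\mathcal F_s)$ be a filtration such that $A_s$ is $\mathcal F_s$-measurable, and $\xi_{s+1}$ is $\mathcal F_{s+1}$-measurable and standard Gaussian given $\mathcal F_s$. With probability at least $1-\delta$, for all $t$,*

$$\Big\|\sum_{s<t}\xi_{s+1}A_s\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta).$$

**Proof of Lemma 2.** For each $t$, $\|\theta-\mu_t\|_{V_t}^2$ has law $\chi_d^2$. A union bound over $t\le T$ and the Gaussian tail of $|\theta|$ give the first two inequalities. For the third, (2) gives

$$\|\tilde\theta_{t,m}-\mu_t\|_{V_t}\le|S_{0,m}|+\Big\|\sum_{s<t}\tilde W_{s+1,m}A_s\Big\|_{V_t^{-1}}.$$

Apply a Gaussian tail bound and Fact 1 to each model with $\delta=n^{-2}$, and use $\log\det V_T\le C\ell$. ∎

**Proof of Corollary 1.** Fix $t$ and $M$, and let finite sets $\mathcal A_i\subset\mathcal A$ converge to $\mathcal A$ in Hausdorff distance. Run ES on all these sets with the same $\theta$, initial models, noises, perturbations and indices.

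Each limiting model has a unique maximizer in $\mathcal A$ almost surely. By induction on time, the actions, rewards and models converge almost surely, and so does the optimal action. The laws of $(H_t,A_t)$ and $(H_t,A_*)$ therefore converge weakly. Hellinger distance is jointly lower semicontinuous under weak convergence, so

$$\liminf_i\mathrm{Mis}_{\mathcal A_i}(t)\ge\mathrm{Mis}_{\mathcal A}(t).$$

For the upper bound we may assume $M\ge C_0\ell$. If $\mathcal X_t(L)$ holds for the limiting trajectory, then $\mathcal X_t(2L)$ holds for all sufficiently large $i$, because its finitely many inequalities are strict in the limit. By Lemma 6,

$$\limsup_i\mathbb P_{\mathcal A_i}\big(\mathcal X_t(2L)^c\big)\le C/n.$$

Theorem 4 applies with a constant independent of $i$. Since the approximating sequence was arbitrary, both bounds hold for all sufficiently dense finite subsets after enlarging $C$. ∎
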